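# Composition of Sesqui-Pushout Rewriting by Extension of Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the synthesis theorem of Harmer and Oshurko: in an adhesive category, two consecutive sesqui-pushout rewrites with monic instances, the first of which is reversible, can be performed by one composed rule. The rules are arbitrary spans, so they may clone and merge. In place of the usual pasting, decomposition and cube lemmas for final pullback complements, the proof uses one elementary observation about extending lifts. We then consider hierarchies. When the first hierarchy rewrite is reversible, we construct an intermediate arrow through which the composed rule hierarchy yields the expected result. Harmer and Oshurko's definition of applicability also requires this arrow to be unique. We prove uniqueness when both rewrites are reversible, and show by example that it can fail when only the first is.

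## 1 Introduction

Our aim is to prove, as directly as possible, the *synthesis theorem* for sesqui-pushout (SqPO) rewriting stated by Harmer and Oshurko [8, Theorem 2.3]. The theorem concerns two consecutive rewrites $G_1\Rightarrow G_2\Rightarrow G_3$ in an adhesive category, with monic instances and arbitrary rules. It says that, if the first rewrite is reversible, a rule built from the two rules and their overlap takes $G_1$ to $G_3$ in one step. In [8], this is what allows the difference between two versions of a graph to be stored as a single rule.

An SqPO rewrite consists of a final pullback complement (PBC) and a pushout (PO). The PO of the composed rewrite is routine, and the work lies in its PBC. We obtain it from three observations: (1) a PBC says that *lifts extend uniquely* from the inverse image of the instance, and hence from any larger subobject (Section 2); (2) the objects of the composed rule are subobjects of the objects being rewritten; and (3) a lift through the composed rewrite is a pair of lifts, which can be extended one after the other (Section 3). Besides the universal properties (UPs) of pullbacks (PBs) and POs, we cite only three basic facts about adhesive categories. We cite no lemma about PBCs.

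Section 4 treats the companion theorem for hierarchies [8, Section 3.3]. Its existence assertion follows from our proof by restricting arrows to subobjects. Its uniqueness assertion, which is part of the definition of "applicable", is false as stated (Example 4.6). We prove it under either of two additional hypotheses. One of them holds whenever both rewrites are reversible, as they are in the audit trails of [8].

### Related work

SqPO rewriting is due to Corradini, Heindel, Hermann and König [4], and its reversible variant to Danos, Heindel, Honorato-Zimmer and Stucki [5]. Special cases of rule composition were treated by Löwe [10] and, for linear rules, by Behr [1]. The construction studied here is that of [8], where the theorem is stated without proof. The framework is also the subject of Oshurko's thesis [11], whose text we have not consulted; our comparison is with the arguments below.

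The closest work is by Behr, Harmer and Krivine [2, 3]. Their concurrency theorems go beyond the present statement, since they dispense with reversibility and include a converse. The synthesis argument of [2], like that of [1], splits the given PBCs vertically, transports a PBC across a cube of PBs, and pastes PBCs horizontally. Each operation needs its own lemma; Weber [12, Lemmas 2.2.4 and 2.2.5] proves composition and cube lemmas of this kind in general form. In [3], the concurrency theorem takes a few lines once certain double-categorical axioms hold, and such lemmas are used to verify those axioms. Our proof has no cube of PBCs and no pasting of PBCs. It checks the required UP directly, using Lemma 2.3 twice.

Several ingredients are borrowed. Taking the intermediate object of the composed rewrite to be a PB, and the argument for its PO square, come from the double-pushout concurrency theorem [7, 9]. Reading a PBC in terms of lifts unwinds its description by a right adjoint, due to Dyckhoff and Tholen [6]. Lemma 2.3 is a form of the known vertical decomposition property, proved by the cancellation argument familiar from orthogonality conditions. Our contribution to the synthesis theorem is to show that this one property is enough.

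## 2 Preliminaries

This section fixes notation for subobjects, recalls SqPO rewriting and proves the only lemma needed for the synthesis theorem.

### 2.1 Subobjects and Adhesivity

We work in an adhesive category $\mathbf C$. Thus $\mathbf C$ has PBs and has POs along monos, and the following hold [9, Section 4 and Theorem 5.1].

- **(A1)** A PO along a mono is a PB, and the side opposite that mono is a mono.
- **(A2)** Pulling back a PO along a mono, by any arrow into its final vertex, gives a PO.
- **(A3)** For subobjects $S,T$ of $G$, the canonical arrow to $G$ from the PO of $S\leftarrow S\cap T\to T$ is a mono.

We also use ordinary PO pasting: if the first of two adjacent squares is a PO, then the second is a PO exactly when the whole rectangle is.

We regard monos as inclusions and write $S\subseteq G$. For $g:X\to G$, we write $g|_U$ for the restriction of $g$ to $U\subseteq X$, and $[g,S]$ for the PB square

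$$
\begin{array}{ccc}
g^{-1}S&\longrightarrow&S\\
\downarrow&&\downarrow\\
X&\xrightarrow{\ g\ }&G.
\end{array}
$$

### 2.2 SqPO Rewriting

**Definition 2.1.** The square $[g,S]$ is a *PBC* if, for every $t:W\to G$ and every arrow $p:t^{-1}S\to g^{-1}S$ over $S$, there is a unique $x:W\to X$ that satisfies $gx=t$ and restricts to $p$.

As usual, this UP determines a PBC up to unique isomorphism from the arrows $g^{-1}S\to S\rightarrowtail G$.

**Definition 2.2.** A *rule* is a span $L\leftarrow P\to R$, and an *instance* is a mono $L\rightarrowtail G$. Diagram 1 is an *SqPO diagram* if its left square is a PBC and its right square is a PO. The rewrite is *reversible* if, in addition, its left square is a PO and its right square is a PBC.

$$
\begin{array}{ccccc}
L&\longleftarrow&P&\longrightarrow&R\\
\downarrow&&\downarrow&&\downarrow\\
G&\xleftarrow{\ g^-}&G^-&\xrightarrow{\ g^+}&G^+
\end{array}\tag{1}
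$$

By (A1), all the vertical arrows are monos and both squares are PBs. The two squares are therefore $[g^-,L]$ and $[g^+,R]$.

### 2.3 Extension of Lifts

Let $g:X\to G$, $t:W\to G$ and $U\subseteq W$. A *lift of $t$ through $g$ on $U$* is an arrow $x:U\to X$ with $gx=t|_U$. A lift on $t^{-1}S$ automatically factors through $g^{-1}S$, so it is the same thing as an arrow $p$ in Definition 2.1. That definition therefore reads:

> $(\ast)$ The square $[g,S]$ is a PBC if and only if, for every $t:W\to G$, each lift of $t$ through $g$ on $t^{-1}S$ extends uniquely to a lift on $W$.

**Lemma 2.3 (Extension).** *Let $[g,S]$ be a PBC, let $t:W\to G$, and let $t^{-1}S\subseteq U\subseteq W$. Then each lift of $t$ through $g$ on $U$ extends uniquely to a lift on $W$.*

*Proof.* Consider the restriction maps

$$
\{\text{lifts on }W\}\longrightarrow\{\text{lifts on }U\}\longrightarrow\{\text{lifts on }t^{-1}S\}.
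$$

The composite is a bijection by $(\ast)$ for $t$, and the second map is a bijection by $(\ast)$ for $t|_U$. Hence the first map is a bijection. ∎

## 3 Composition of SqPO Rewriting

We now recall the composed rule of [8] and prove that it performs both rewrites. Take two consecutive SqPO diagrams for arbitrary rules $r_1$ and $r_2$, the first of them reversible:

$$
\begin{array}{ccccc}
L_1&\longleftarrow&P_1&\longrightarrow&R_1\\
\downarrow&&\downarrow&&\downarrow\\
G_1&\xleftarrow{\ a\ }&X&\xrightarrow{\ b\ }&G_2
\end{array}
\qquad\qquad
\begin{array}{ccccc}
L_2&\longleftarrow&P_2&\longrightarrow&R_2\\
\downarrow&&\downarrow&&\downarrow\\
G_2&\xleftarrow{\ c\ }&Y&\xrightarrow{\ d\ }&G_3.
\end{array}\tag{2}
$$

The *overlap* $o$ is the span $R_1\leftarrow R_1\cap L_2\to L_2$. Let $H$ be its PO, which is a subobject of $G_2$ by (A3). The construction continues as in Diagram 3.

$$
\begin{array}{ccccccccc}
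L_1&\leftarrow&P_1&\rightarrow&R_1\qquad L_2&\leftarrow&P_2&\rightarrow&R_2\\
\downarrow&&\downarrow&&\searrow\ \ \swarrow&&\downarrow&&\downarrow\\
L&\leftarrow&A&\rightarrow&H&\leftarrow&B&\rightarrow&R\\
{\scriptstyle m}\downarrow&&\downarrow&&\downarrow&&\downarrow&&\downarrow{\scriptstyle m^+}\\
G_1&\xleftarrow{a}&X&\xrightarrow{b}&G_2&\xleftarrow{c}&Y&\xrightarrow{d}&G_3
\end{array}\tag{3}
$$

- The objects $A$ and $B$ are the PBCs of $P_1\to R_1\rightarrowtail H$ and $P_2\to L_2\rightarrowtail H$. The arrows $A\to X$ and $B\to Y$ are the unique ones over $H\rightarrowtail G_2$ that extend the inclusions of $P_1$ and $P_2$.
- The objects $L$ and $R$ are the POs of $L_1\leftarrow P_1\rightarrowtail A$ and $R_2\leftarrow P_2\rightarrowtail B$. Their UPs give $m$ and $m^+$.
- The object $P$ is the PB of $A\to H\leftarrow B$.

The *composed rule* $r=\otimes(r_1,o,r_2)$ is the resulting span $L\leftarrow P\to R$. Finally, let $X\xleftarrow{u}Z\xrightarrow{v}Y$ be the PB of $b$ and $c$. In the notation of [8], our $X,Y,A,B,Z$ are $G_1^-,G_2^-,P_1^H,P_2^H,G_1^{\ominus}$.

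**Theorem 3.1 (Synthesis).** *Let $\mathbf C$ be adhesive and let the first rewrite in Diagram 2 be reversible. Then $m$ is a mono, and applying $r=\otimes(r_1,o,r_2)$ to $G_1$ through $m$ produces $G_3$. More precisely, the following is an SqPO diagram:*

$$
\begin{array}{ccccc}
L&\longleftarrow&P&\longrightarrow&R\\
{\scriptstyle m}\downarrow&&\downarrow&&\downarrow{\scriptstyle m^+}\\
G_1&\xleftarrow{\ au\ }&Z&\xrightarrow{\ dv\ }&G_3.
\end{array}\tag{4}
$$

*Proof.* **The composed rule consists of subobjects.** For any $t:W\to H$, lifts through $b^{-1}H\to H$ are the same as lifts through $b$. Since $[b,R_1]$ is a PBC, $(\ast)$ shows that $b^{-1}H$ is the PBC of $P_1\to R_1\rightarrowtail H$. So $A=b^{-1}H$, and $A\to X$ is the inclusion. Likewise $B=c^{-1}H$. It follows that

$$P=u^{-1}A=v^{-1}B\subseteq Z.$$

In the leftmost and rightmost columns of Diagram 3, the upper square and the whole rectangle are POs, so the lower square is a PO. By (A1), $m$ and $m^+$ are monos and these lower squares are PBs. Thus $[d,R]$ is a PO with $d^{-1}R=B$, and

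$$a^{-1}L=A=b^{-1}H.\tag{5}$$

**The left square is a PBC.** This square is $[au,L]$, because $P=u^{-1}a^{-1}L$. We check $(\ast)$. Let $t:W\to G_1$ and put $U=t^{-1}L$. By the UP of $Z$, a lift of $t$ through $au$ is a pair $(x,y)$ in which $x$ lifts $t$ through $a$ and $y$ lifts $bx$ through $c$.

Let $(x_0,y_0)$ be such a pair on $U$. Since $t^{-1}L_1\subseteq U$, Lemma 2.3 for $[a,L_1]$ extends $x_0$ uniquely to a lift $x$ of $t$ on $W$. By (5),

$$(bx)^{-1}L_2\ \subseteq\ x^{-1}b^{-1}H\ =\ x^{-1}a^{-1}L\ =\ U.$$

Hence Lemma 2.3 for $[c,L_2]$ extends $y_0$ uniquely to a lift $y$ of $bx$ on $W$. The pair $(x,y)$ is the required unique extension.

**The right square is a PO.** Put $S=c^{-1}R_1\subseteq B$. Pulling back the PO $[b,R_1]$ along $c|_B$ and along $c$ gives, respectively, the left square and the whole rectangle of

$$
\begin{array}{ccccc}
v^{-1}S&\rightarrowtail&P&\rightarrowtail&Z\\
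\downarrow&&\downarrow&&\downarrow{\scriptstyle v}\\
S&\rightarrowtail&B&\rightarrowtail&Y.
\end{array}\tag{6}
$$

Both are POs by (A2), so the remaining square $[v,B]$ is a PO. Pasting it with the PO $[d,R]$ gives the right square of Diagram 4. ∎

**Proposition 3.2.** *In an adhesive category, if both rewrites in Diagram 2 are reversible, then so is the rewrite in Diagram 4.*

*Proof.* Read Diagram 2 from right to left. The construction is symmetric, so it yields the mirror image of Diagram 4. By Theorem 3.1, this mirror image is an SqPO diagram. ∎

## 4 Rule Hierarchies

In this section we carry the result over to hierarchies, still in an adhesive category. As in [8, Section 3.3], we consider a hierarchy with one edge, that is, an arrow $h:G\to G'$. Primes mark everything attached to the target node.

### 4.1 Applicability and Reversibility

A *rule hierarchy* $\mathcal R$ consists of rules $r,r'$ and a *rule homomorphism* $r\to r'$. The latter is a triple of arrows $\lambda:L\to L'$, $\pi:P\to P'$, $\rho:R\to R'$ commuting with the two spans. Suppose that $r$ and $r'$ are applied to $G$ and $G'$ as in Diagram 1. Their instances *commute* if $h$ restricts to $\lambda$.

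**Definition 4.1.** Given commuting instances, a *retyping* is an arrow $h^-:G^-\to G'^-$ that restricts to $\pi$ and satisfies $g'^-h^-=hg^-$. Its *result* is the unique arrow $h^+:G^+\to G'^+$, given by the UP of the PO, that restricts to $\rho$ and satisfies $h^+g^+=g'^+h^-$.

The rule hierarchy is *applicable* if its instances commute and it has exactly one retyping. Its application is *reversible* if, moreover, both individual rewrites are reversible and the reverse rule hierarchy $\mathcal R^{-1}$, with homomorphism $(\rho,\pi,\lambda)$, is applicable to $h^+$.

These are Definitions 3.4 and 3.7 of [8]; only the word "retyping" is ours. In the reversible case, $h^-$ is also the retyping for $\mathcal R^{-1}$, and its result there is $h$.

### 4.2 Composition of Rewriting in Hierarchies

Let $\mathcal R_1$ be applied reversibly to $h_1:G_1\to G_1'$, with retyping $h_X:X\to X'$ and result $h_2$. Let $\mathcal R_2$ be applicable to $h_2$, with retyping $h_Y:Y\to Y'$ and result $h_3$. Theorem 3.1 gives composed rules $r$ and $r'$ at the two nodes.

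Since $b'h_Xu=h_2bu=h_2cv=c'h_Yv$, there is a unique $h_Z:Z\to Z'$ with $u'h_Z=h_Xu$ and $v'h_Z=h_Yv$. It satisfies

$$a'u'h_Z=h_1au,\qquad d'v'h_Z=h_3dv.\tag{7}$$

**Lemma 4.2.** *There is a unique rule homomorphism $r\to r'$ whose components are restrictions of $h_1$, $h_Z$ and $h_3$.*

*Proof.* An arrow out of a PO factors through a subobject as soon as its composites with the two PO injections do. Now $h_2$ maps $R_1$ into $R_1'$ and $L_2$ into $L_2'$, so it maps $H$ into $H'$. Taking inverse images, $h_X$ maps $A$ into $A'$, $h_Y$ maps $B$ into $B'$, and $h_Z$ maps $P$ into $P'$.

Next, $h_1$ maps $L_1$ into $L'$, and $h_1a|_A=a'h_X|_A$ factors through $L'$. So $h_1$ maps the PO $L$ into $L'$. Similarly, $h_3$ maps $R$ into $R'$. These restrictions are unique because inclusions are monos, and they form a rule homomorphism by (7). ∎

We call this rule homomorphism the *composed rule hierarchy* $\mathcal R$.

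**Theorem 4.3.** *In an adhesive category, let the application of $\mathcal R_1$ be reversible and let $\mathcal R_2$ be applicable to its result.*

1. *The instances of $\mathcal R$ commute, and $h_Z$ is a retyping whose result is $h_3$.*
2. *Suppose also that $[c,L_2]$ is a PO, or that $h_1^{-1}L_1'=L_1$. Then $h_Z$ is the only retyping, so $\mathcal R$ is applicable and produces $h_3$.*

*Proof.* Part 1 is Lemma 4.2 together with (7). For part 2, let $k:Z\to Z'$ be any retyping, so that $a'u'k=h_1au$ and $k|_P=h_Z|_P$. We first show that $u'k=h_Xu$.

Suppose that $[c,L_2]$ is a PO. The argument of Diagram 6, with $b$ and $c$ exchanged, shows that $[u,A]$ is a PO. The arrows $u'k$ and $h_X|_A$ agree on $P$, so they induce $k_X:X\to X'$ with $k_Xu=u'k$ and $k_X|_A=h_X|_A$. We have $a'k_X=h_1a$, since this holds on both PO injections. Also, $k_X$ agrees with $h_X$ on $P_1\subseteq A$. Thus $k_X$ is a retyping for $\mathcal R_1$. Hence $k_X=h_X$ and $u'k=h_Xu$.

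Suppose instead that $h_1^{-1}L_1'=L_1$. Then $u'k$ and $h_Xu$ are lifts of $h_1au$ through $a'$, and they agree on $P\supseteq(h_1au)^{-1}L_1'$. They are equal by Lemma 2.3.

In either case, $c'v'k=b'u'k=b'h_Xu=h_2cv$. The square $[v,B]$ is always a PO, so $v'k$ and $h_Y|_B$ induce an arrow $k_Y:Y\to Y'$. As above, $k_Y$ is a retyping for $\mathcal R_2$. Hence $k_Y=h_Y$ and $v'k=h_Yv$. Therefore $k=h_Z$. ∎

**Proposition 4.4.** *In an adhesive category, if the applications of $\mathcal R_1$ and $\mathcal R_2$ are both reversible, then $\mathcal R$ is applicable, produces $h_3$, and its application is reversible.*

*Proof.* The square $[c,L_2]$ is a PO, so Theorem 4.3 gives the first two claims. The individual rewrites are reversible by Proposition 3.2. By symmetry of the construction, $\mathcal R^{-1}$ is the composite of $\mathcal R_2^{-1}$ and $\mathcal R_1^{-1}$. It is therefore applicable to $h_3$, again by Theorem 4.3. ∎

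**Remark 4.5.** Larger hierarchies are treated edge by edge. If the given arrows and retypings commute along the paths of the hierarchy, then so do the arrows $h_Z$ and the restrictions in Lemma 4.2.

The theorem in [8, Section 3.3] asserts applicability with no additional hypothesis. Part 1 above proves it apart from the uniqueness of the retyping. The next example shows that this uniqueness can fail.

**Example 4.6.** Work in the adhesive category of directed multigraphs. Let $E$ be the graph with nodes $0,1$ and a single edge $0\to1$. Let $F$ be $E$ together with an isolated node $2$. Let $q:F\to E$ be the identity on $E$ and send $2$ to $1$. Start from $h_1=\mathrm{id}_E$.

For $\mathcal R_1$, take the empty rule at the source and the rule $E\xleftarrow{q}F\xrightarrow{\mathrm{id}}F$, with the identity instance, at the target. Both rewrites are reversible, since each of their squares has two opposite identity arrows. The inclusion is the only homomorphism $E\to F$, so it is the unique retyping in both directions. Hence the application of $\mathcal R_1$ is reversible, and $h_2$ is this inclusion.

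For $\mathcal R_2$, take the rule $\{0\}\leftarrow\emptyset\to\emptyset$ at the source and the identity rule on $\{0\}$ at the target, both matched at node $0$. At the source this deletes node $0$ and, as a side-effect, the edge, leaving $Y=\{1\}$. Since $c'$ is an identity, there is exactly one retyping. So $\mathcal R_2$ is applicable, and $h_3(1)=1$.

The composed rules are $\{0\}\leftarrow\emptyset\to\emptyset$ and $E\xleftarrow{q}F\xrightarrow{\mathrm{id}}F$. Here $P=\emptyset$, $Z=\{1\}$, $Z'=F$ and $a'u'=q$. Both $1\mapsto1$ and $1\mapsto2$ are retypings, so $\mathcal R$ is not applicable. In the first step the type of node $1$ was forced by its edge, and the composed rule keeps no record of that edge.

## 5 Conclusions

We have proved the synthesis theorem of [8] under its original hypotheses: an adhesive category, monic instances, arbitrary rules and a reversible first rewrite. Once the composed rule is seen to consist of subobjects, its PBC follows by extending two lifts in turn, and its PO by stability and pasting.

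For hierarchies with a reversible first rewrite, restriction to the same subobjects gives the composed rule hierarchy and a retyping with the correct result. That retyping need not be unique, but it is unique when both rewrites are reversible. We leave open a useful necessary and sufficient condition for its uniqueness.
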